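# TIGHT COMPLEXITY OF CONTEXTUAL STOCHASTIC BILEVEL OPTIMIZATION UNDER MOMENT BOUNDS ON THE CONTEXTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two recent fully first-order methods solve contextual stochastic bilevel optimization (CSBO) with $\widetilde{\mathcal O}(\epsilon^{-8})$ and $\widetilde{\mathcal O}(\epsilon^{-6})$ samples, assuming that all contexts share the same regularity constants. We determine the best possible rate when these constants vary with the context. Suppose that the lower level is uniformly smooth and strongly convex, and that the unknown Lipschitz constant, curvature and lower-level noise of a context have bounded moments of orders $p\ge2$, $q\ge1$ and $r\ge2$. We prove that the dimension-free sample complexity of finding an $\epsilon$-stationary point is $\widetilde\Theta(\epsilon^{-\nu})$, where

$$\nu=4+\frac{(3/q+2/r-2)_+}{1-1/p}\in[4,8].$$

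The upper bound uses only gradients. The lower bound holds for randomized algorithms that may use derivatives of every order and revisit any context or sample. After retuning, the two existing methods keep their rates on the classes $(p,q,r)=(2,1,2)$ and $(\infty,1,2)$, respectively, and are optimal there up to logarithmic factors.

## 1 INTRODUCTION

CSBO (Hu et al., 2023) attaches a lower-level problem to each value of a random context $\xi$:

$$\min_{x\in\mathbb R^{d_x}}F(x):=\mathbb E_{\eta,\xi}[f(x,y^\star(x;\xi);\eta,\xi)],\qquad y^\star(x;\xi):=\arg\min_{y\in\mathbb R^{d_y}}\mathbb E_{\eta|\xi}[g(x,y;\eta,\xi)].\tag{1}$$

Anonymous (n.d.) gave two penalty methods for (1) that avoid Hessians. The first is a plain double loop and costs $\widetilde{\mathcal O}(\epsilon^{-8})$. The second adds random truncated multilevel Monte Carlo (RT-MLMC) and costs $\widetilde{\mathcal O}(\epsilon^{-6})$. That paper asks whether the variance $\epsilon^{-2}$ of its RT-MLMC estimator can be made logarithmic.

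Its assumptions bound the noise and the smoothness in *every* context. When contexts are tasks or users, a few may be far noisier or more sharply curved than the rest, so bounds on average are more natural. In single-level problems this change is harmless: stochastic gradient descent (SGD) needs only a smooth objective and a second moment of the gradient. We show that in CSBO the same change squares the complexity. Our contributions are the following.

- We prove a lower bound of $\Omega(\epsilon^{-\nu}/\log(1/\epsilon))$ samples under the moment bounds of Assumption 2.1. It covers Hessian-based methods, variance reduction and warm starts.
- We show that the two methods of Anonymous (n.d.), with new penalty and stepsize choices, attain this bound on the classes where $\nu=8$ and $\nu=6$.
- We give a fully first-order algorithm that attains the bound, up to logarithms, for all $p,r\ge2$ and $q\ge1$. Hence the rate $\widetilde{\mathcal O}(\epsilon^{-4})$ is attainable exactly when $3/q+2/r\le2$.

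| Lipschitz constant | Curvature | Noise level | $\nu$ | Attained by |
|---|---|---|---|---|
| bounded | bounded | bounded | 4 | Algorithm 2 |
| 2nd moment | 3rd moment | 2nd moment | 4 | Algorithm 2 |
| 2nd moment | 2nd moment | 2nd moment | 5 | Algorithm 2 |
| bounded | mean | 2nd moment | **6** | penalty RT-MLMC |
| 2nd moment | mean | 2nd moment | **8** | penalty double loop |

Two qualifications apply. The exponents 6 and 8 are optimal on larger classes than that of Anonymous (n.d.), which corresponds to the first row. Also, our hard instances have dimension exponential in a power of $1/\epsilon$, so the lower bound concerns dimension-free guarantees.

### 1.1 Related Work

With uniform constants and Hessians, Hu et al. (2023) obtained $\widetilde{\mathcal O}(\epsilon^{-4})$ for CSBO, building on the multilevel estimators of Hu et al. (2021). For conditional stochastic optimization, a special case, He & Kasiviswanathan (2023) obtained $\mathcal O(\epsilon^{-3.5})$ under uniform higher-order smoothness. The penalty estimator is due to Kwon et al. (2023). Finite differences with shared samples were used for bilevel problems by Yang et al. (2023).

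For single-level problems, Arjevani et al. (2023) proved lower bounds of $\Omega(\epsilon^{-4})$ under bounded variance and $\Omega(\epsilon^{-3})$ under mean-squared smoothness. Hu et al. (2020) gave lower bounds for an abstract biased oracle, which constrain methods that treat a given estimator as a black box. For bilevel problems without contexts, Gu et al. (2026) and Pan & Yang (2026) proved $\Omega(\epsilon^{-6})$ for bounded-variance gradient oracles. That obstruction disappears once Hessians are available. Ours persists with all derivatives and reaches the exponent 8.

Our construction borrows chains and random rotations from Carmon et al. (2020). From Arjevani et al. (2023) it borrows rare informative samples and gates that isolate one link of a chain. The idea that reuse exhausts a sample comes from adaptive data analysis (Hardt & Ullman, 2014; Steinke & Ullman, 2015), although we use no fingerprinting codes. Searching for rare contexts resembles the coin problems of Lee & Valiant (2021).

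Algorithm 2 combines variance reduction along a binary tree (Fang et al., 2018; Asi et al., 2021), mixed differences as in multi-index Monte Carlo (Haji-Ali et al., 2016), and the median device of Nemirovski & Yudin (1983).

### 1.2 Preliminaries and Notation

We write $\nabla_1,\nabla_2$ for the gradients in $x$ and $y$, and set $[N]=\{1,\dots,N\}$, $s_+=\max\{s,0\}$ and $1/\infty=0$. For a random vector $Z$, let $\|Z\|_{L^s}=(\mathbb E\|Z\|^s)^{1/s}$ and $\|Z\|_\xi=(\mathbb E[\|Z\|^2\mid\xi])^{1/2}$. Tildes hide powers of $\log(1/\epsilon)$. The positive constants $c,C$ may change between lines and depend at most on $\mu_g,\ell_{g,1}$ below.

An *algorithm* is a measurable randomized procedure that adaptively draws contexts, draws samples $\eta\sim\mathbb P_{\eta|\xi}$ at contexts it has seen, and makes *queries*. A query names a point $(x,y)$ and any pair $(\eta,\xi)$ seen so far. It returns the values of $f$ and $g$ and all their derivatives that exist at that point. The goal is an output $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$.

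## 2 ALGORITHMS

Fix $0<\mu_g\le1\le\ell_{g,1}$, $p,r\in[2,\infty]$ and $q\in[1,\infty]$. The class $\mathcal P(p,q,r)$ consists of the problems (1), in all dimensions, that satisfy the following.

**Assumption 2.1.**

*(i) For all $(\eta,\xi)$, $g$ is twice continuously differentiable and $\ell_{g,1}$-smooth in $(x,y)$, and $\mu_g$-strongly convex in $y$.*

*(ii) For all $(\eta,\xi)$, the maps $f$, $\nabla f$ and $\nabla^2g$ are Lipschitz in $(x,y)$ with constants $G(\xi)$, $\ell_{f,1}(\xi)$ and $\ell_{g,2}(\xi)$. The curvature is $S:=\ell_{f,1}+G\ell_{g,2}$.*

*(iii) For all $x,y,\xi$, the variance of $\nabla g(x,y;\eta,\xi)$ given $\xi$ is at most $\tau(\xi)^2$. Moreover, $\|y^0(x)-y^\star(x;\xi)\|\le\tau(\xi)$ for a known 1-Lipschitz initialization $y^0$.*

*(iv) Each of $\|G\|_{L^p}$, $\|S\|_{L^q}$, $\|\tau\|_{L^r}$ and $F(0)-\inf F$ is at most 1.*

The algorithm is not told the functions $G,S,\tau$. The value 1 in (iv) is a normalization. The case $p=q=r=\infty$ is the setting of Anonymous (n.d., Assumptions 2.1 and 2.3), with the initialization bound imposed at every $x$. In all our classes, $F$ is $C$-Lipschitz and $C$-smooth (Lemma A.3).

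### 2.1 The Basic Estimator

Algorithm 1 is the inner loop of Anonymous (n.d.) with a modified stepsize.

**Algorithm 1**

**Input:** point $x$, length $m\ge1$, penalty $\lambda>0$.

1. Draw $\xi$, and draw $\eta',\eta_0,\dots,\eta_{m-1}$ independently from $\mathbb P_{\eta|\xi}$. Set $y_0=z_0=y^0(x)$.
2. For $t=0,\dots,m-1$, with $\beta_t=1/(\mu_gt+\ell_{g,1})$, set
$$y_{t+1}=y_t-\beta_t\nabla_2g(x,y_t;\eta_t,\xi),\qquad z_{t+1}=z_t-\beta_t\nabla_2(g+f/\lambda)(x,z_t;\eta_t,\xi).$$

**Output:** $u_m(x)=\nabla_1f(x,z_m;\eta',\xi)+\lambda[\nabla_1g(x,z_m;\eta',\xi)-\nabla_1g(x,y_m;\eta',\xi)]$.

Whenever we subtract two outputs, both runs use the same $\xi,\eta',\eta_0,\eta_1,\dots$. The *penalty double loop* is SGD with the estimator $u_m$. *Penalty RT-MLMC* is SGD with the estimator

$$u_1+p_n^{-1}(u_{2^n}-u_{2^{n-1}}),\tag{2}$$

where $n\in[n_*]$ is drawn with probability $p_n\propto2^{-n}$. Both use a constant outer stepsize and return a uniformly chosen iterate.

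### 2.2 Derivation of Algorithm 2

To cover all $(p,q,r)$, we take differences both in the inner-loop length and along the outer path. Let $Y_0=u_1$ and $Y_n=u_{2^n}-u_{2^{n-1}}$.

These differences can be heavy-tailed, so we average them robustly. The routine $\mathrm{Est}(Z,B)$ forms $\lceil80\log(1/\delta)\rceil$ averages, each of $\lfloor B\rfloor$ fresh copies of $Z$. An empty average is zero. Among the balls that are centered at one average and contain more than half of the averages, it finds a smallest one and returns its center.

**Algorithm 2**

**Input:** $\delta\in(0,1/2)$. Set $K=\lceil\delta^{-2}\rceil$, $n_*=\lceil\nu\log_2(1/\delta)\rceil$, $\lambda=\delta^{-2}$ and $x_0=0$.

For $k=0,\dots,K-1$:

1. If $k=0$, set $\hat g_0=\sum_{n=0}^{n_*}\mathrm{Est}(Y_n(x_0),\,\delta^{-\nu}2^{-n})$.
2. If $k\ge1$, let $s$ be the largest power of two dividing $k$, and set
$$\hat g_k=\hat g_{k-s}+\sum_{n=0}^{n_*}\mathrm{Est}\big(Y_n(x_k)-Y_n(x_{k-s}),\ s\delta^{2-\nu}2^{-n}\big).$$
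3. Set $x_{k+1}=x_k-\delta\hat g_k/\|\hat g_k\|$, with $0/0=0$.

**Output:** an iterate $x_k$ that minimizes $\|\hat g_k\|$.

## 3 COMPLEXITY ANALYSIS

Throughout, $\nu=4+(3/q+2/r-2)_+/(1-1/p)$. Our main result is the lower bound, proved in Appendix A.5.

**Theorem 3.1.** *There are universal $c,\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and $Q<\infty$, the following holds in suitable dimensions $d_x,d_y$. If an algorithm makes at most $Q$ queries and draws at most*

$$c\,\epsilon^{-\nu}/\log(1/\epsilon)$$

*samples of $\eta$, then $\mathbb P(\|\nabla F(\hat x)\|>4\epsilon)\ge3/4$ on some problem in $\mathcal P(p,q,r)$. This problem has finitely many contexts and $g=\frac12\|y-\eta\|^2$.*

By truncation and Markov's inequality, the theorem also holds for expected budgets, with a smaller $c$ and with $1/2$ in place of $3/4$. The next result, proved in Appendix A.6, shows that the two existing rates meet this bound.

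**Theorem 3.2.** *With suitable outer stepsizes, the following methods achieve $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$.*

*(a) On $\mathcal P(2,1,2)$, the penalty double loop with $m=\Theta(\epsilon^{-4})$ and $\lambda=m^{1/2}$ uses $\mathcal O(\epsilon^{-8})$ samples and gradients.*

*(b) On $\mathcal P(\infty,1,2)$, penalty RT-MLMC with $2^{n_*}=\Theta(\epsilon^{-3})$, and with $\lambda=m^{1/3}$ in each $u_m$, uses $\mathcal O(\epsilon^{-6}\log(1/\epsilon))$ samples and gradients in expectation.*

**Remark 3.3.** The answer to the variance question of Anonymous (n.d.) therefore depends on uniformity over contexts. With uniform constants it is yes: for $\lambda=m^{1/2}$, inequality (10) below gives (2) a second moment of $\mathcal O(n_*)$. On $\mathcal P(\infty,1,2)$ it is no, for every estimator with a dimension-free query budget. Indeed, suppose an estimator has bias at most $\epsilon/2$, second moment at most $V\ge1$ and expected sample cost $W$. By (11), SGD then costs $\mathcal O(VW\epsilon^{-4})$, and Theorem 3.1 forces $VW=\widetilde\Omega(\epsilon^{-2})$.

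The last result, proved in Appendix A.7, shows that Theorem 3.1 is tight on every class.

**Theorem 3.4.** *On $\mathcal P(p,q,r)$, for small $\epsilon$, Algorithm 2 with $\delta=c\epsilon/\log^2(1/\epsilon)$ achieves $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon^2$ using $\widetilde{\mathcal O}(\epsilon^{-\nu})$ samples and gradients.*

## 4 HARD INSTANCES

Moment bounds allow the useful gradient information to sit in rare contexts that are expensive to recognize. This alone is not enough, because an algorithm could find one such context and keep using it. We therefore first build a finite sum that requires many *distinct* components.

### 4.1 A Finite Sum That Uses Up Its Components

Fix $N\ge1$, and let $J=1+\lceil\log_4(2N)\rceil$ and $T=N(J+1)$. Let $\mathcal W_j$ be the set of words of $j$ distinct letters from $[2N]$. The *children* of a word $w$ are the words $wi$ with $i\notin w$.

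Split $x\in\mathbb R^{TD}$ into blocks $x^{j,n}\in\mathbb R^D$, for $j\in[N]$ and $0\le n\le J$, ordered lexicographically. Independently in each block, draw a uniformly random orthonormal family $(e_v^{j,n})$ indexed by $v\in\mathcal W_{j-1}\cup\mathcal W_j$. For $wi\in\mathcal W_j$, put

$$c_{wi}^{j,n}=e_{wi}^{j,n}+\theta_ne_w^{j,n},\qquad\text{where }\theta_n=2^{-n}\text{ for }n<J\text{ and }\theta_n=0\text{ for }n\ge J.$$

We regard these as vectors of $\mathbb R^{TD}$. For $a\in\mathbb R^{\mathcal W_j}$, let $U_{j,n}a=\sum_va_vc_v^{j,n}$, and let $\Sigma_wa$ be the sum of $a_v$ over the children $v$ of $w$. Define

$$\langle a,a'\rangle_n:=\langle U_{j,n}a,U_{j,n}a'\rangle=\langle a,a'\rangle+\theta_n^2\sum_w(\Sigma_wa)(\Sigma_wa'),$$

with norm $|a|_n$. This inner product is nonnegative on nonnegative vectors. Since $2N\theta_{J-1}^2\le1$, we have

$$\|a\|\le|a|_n,\qquad\tfrac12|a|_{n-1}\le|a|_n\le|a|_{n-1}\quad(1\le n\le J).\tag{3}$$

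Lemma A.4 will fix universal constants $\sigma\le0.01$ and $C_1\ge1$. Put $\gamma=\sigma/(10(2N)^{N/2})$ and $R=C_1\sqrt T$. Let $\mathcal B$ be the set of families $b=(b^{j,n})$ with $b^{j,n}\in\mathbb R_{\ge0}^{\mathcal W_j}$ and $|b^{j,n}|_n\le1$. With the convention $b^{j,-1}=b^{j,J+1}=0$, define

$$\Psi(x)=\max_{b\in\mathcal B}\sum_{j,n}\Big[\langle x,U_{j,n}b^{j,n}\rangle-\tfrac14|b^{j,n}|_n^2+\tfrac18\langle b^{j,n-1},b^{j,n}\rangle_n-\gamma\sum_vb_v^{j,n}\Big].\tag{4}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/16]$ and 0 on $[1/4,\infty)$. Let $\phi(z)=1-\chi((\|z\|-1)^2)$. For $j\in[N]$ and $i\in[2N]$, define a gate and a link:

$$\Gamma_j(x)=\chi(\|x^{j,0}\|^2)\,\chi\Big(\sum_{j'<j}\sum_n\phi(x^{j',n})^2\Big),$$

$$\Lambda_{i,j}(x)=\frac12\sum_{w\in\mathcal W_{j-1}:\,i\notin w}\big(\langle c_w^{j-1,J},x\rangle+\langle c_{wi}^{j,0},x\rangle-\gamma\big)_+^2.$$

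When $j=1$, the first inner product is read as 1. Let $\psi(s)=s^2/2$ for $s\le R$ and $\psi(s)=Rs-R^2/2$ otherwise. The finite sum is

$$H=h_0-\frac{\sigma}{2N}\sum_{i=1}^{2N}h_i,\qquad h_0(x)=\psi(\|x\|)-\chi\Big(\frac{\|x\|^2}{R^2}\Big)\Psi(x),\qquad h_i=\sum_{j=1}^N\Gamma_j\Lambda_{i,j}.\tag{5}$$

The mechanism is as follows. At a nearly stationary point, every block carries a unit-size combination of words. Moving from depth $j-1$ to depth $j$ requires some $h_i$, which appends the letter $i$. Averaging many components would dilute their individual marks $e_{wi}$ relative to the shared part $e_w$. The levels $n=1,\dots,J$ undo this dilution by shrinking the shared part. Since no word repeats a letter, reaching depth $N$ requires $N$ components.

### 4.2 Hiding the Components in Rare Contexts

Take parameters $P\in\mathbb N$, $\pi\in(0,1)$ and $A,\rho>0$. Let $\xi$ be uniform on $[2N]\times[P]$. Independently for each row $i\in[2N]$, choose a uniformly random *special* context $\xi_i$ in that row and a uniformly random standard basis vector $\omega_i\in\mathbb R^D$.

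At $\xi_i$, let $\eta=(\rho/\pi)\omega_i$ with probability $\pi$, and $\eta=0$ otherwise. At every other context, let $\eta=0$. Set $y^0=0$, $g=\frac12\|y-\eta\|^2$ and

$$f(x,y;\xi)=A\rho\Big[h_0(x/\rho)-\sigma P\sum_{i=1}^{2N}\mathbf 1\{\xi=\xi_i\}\,\chi(\|y/\rho-\omega_i\|^2)\,h_i(x/\rho)\Big].\tag{6}$$

Then $y^\star(x;\xi_i)=\rho\omega_i$, and so

$$F(x)=A\rho H(x/\rho).\tag{7}$$

Until a special context produces a nonzero sample, the algorithm does not know where in $y$ to look for $h_i$.

## REFERENCES

Anonymous. Fully first-order methods for contextual stochastic bilevel optimization. Manuscript under double-blind review, n.d.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

H. Asi, V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.

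Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

Z. Gu, Q. Wu, and J. Yang. An $\Omega(\kappa_y^8\epsilon^{-6})$ lower bound for stochastic NC-SC bilevel optimization with first-order oracles. arXiv:2609.21905, 2026.

A.-L. Haji-Ali, F. Nobile, and R. Tempone. Multi-index Monte Carlo: When sparsity meets sampling. *Numerische Mathematik*, 2016.

M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.

L. He and S. P. Kasiviswanathan. Debiasing conditional stochastic optimization. arXiv:2304.10613, 2023.

Y. Hu, S. Zhang, X. Chen, and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*, 2020.

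Y. Hu, X. Chen, and N. He. On the bias-variance-cost tradeoff of stochastic optimization. *NeurIPS*, 2021.

Y. Hu, J. Wang, Y. Xie, A. Krause, and D. Kuhn. Contextual stochastic bilevel optimization. *NeurIPS*, 2023.

J. Kwon, D. Kwon, S. Wright, and R. Nowak. A fully first-order method for stochastic bilevel optimization. *ICML*, 2023.

J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

L. Pan and J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843, 2026.

T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.

Y. Yang, P. Xiao, and K. Ji. Achieving $\mathcal O(\epsilon^{-1.5})$ complexity in Hessian/Jacobian-free stochastic bilevel optimization. *NeurIPS*, 2023.

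## A PROOFS OF MAIN RESULTS

### A.1 Methodologies and Roadmap

For the upper bounds, Lemma A.3 controls Algorithm 1 within one context, with explicit dependence on $G,S,\tau$. Hölder's inequality then averages over contexts.

For the lower bound, Lemma A.5 shows that near stationarity the maximizer in (4) uses words of length $N$. Lemma A.6 shows that, at the points an algorithm can find, it uses only letters whose special contexts have been discovered. It then remains to bound the cost of $N$ discoveries.

### A.2 Useful Lemmas

**Lemma A.1.** *Let $a_t,b_t,b\ge0$ and $m\ge1$.*

*(a) If $a_{t+1}\le(1-\mu_g\beta_t)a_t+\beta_tb_t$, then $a_m\le a_0+(\mu_gm)^{-1}\sum_{t<m}b_t$.*

*(b) If $a_{t+1}\le(1-\mu_g\beta_t)^2a_t+\beta_t^2b$, then $a_m\le C(a_0+b)/(m+1)$.*

*Proof.* With $\kappa=\ell_{g,1}/\mu_g$, we have $1-\mu_g\beta_t=(t+\kappa-1)/(t+\kappa)$. Multiply by $t+\kappa$ in (a) and by $(t+\kappa)^2$ in (b), and telescope. □

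The next lemma is a variant of the von Bahr–Esseen inequality.

**Lemma A.2.** *Suppose that $\|Z\|_\xi\le W_1(\xi)+W_2(\xi)$ with $W_1,W_2\ge0$. Let $\alpha\in(0,1/2]$ and $B>0$. The average $\hat Z$ of $\lfloor B\rfloor$ independent copies of $Z$ satisfies*

$$\mathbb E\|\hat Z-\mathbb EZ\|\le C\big(\|W_1\|_{L^2}B^{-1/2}+\|W_2\|_{L^{1/(1-\alpha)}}B^{-\alpha}\big).$$

*Proof.* Let $s=1/(1-\alpha)\le2$, and first consider $X$ with $\|X\|_{L^s}=1$. If $n=\lfloor B\rfloor\ge1$, split $X$ according to whether $\|X\|>h:=n^{1/s}$. The expected error of its average is at most

$$2h^{1-s}+(h^{2-s}/n)^{1/2}=3n^{-\alpha}\le CB^{-\alpha}.$$

If $B<1$, the error is $\|\mathbb EX\|\le1\le B^{-\alpha}$. Apply this bound, rescaled, to $Z\mathbf 1\{W_1<W_2\}$, whose $L^s$ norm is at most $2\|W_2\|_{L^s}$. Apply it with $\alpha=1/2$ to $Z\mathbf 1\{W_1\ge W_2\}$. □

### A.3 The Convergence Rate of the Inner Loop

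Fix $\xi$ and drop it from the arguments. Let $\bar f,\bar g$ be the conditional means of $f,g$, and define

$$\Phi(x,y,v;\eta)=\nabla f(x,y;\eta)+\nabla^2g(x,y;\eta)\binom0v,$$

with $x$-block $\Phi_1$ and $y$-block $\Phi_2$. Starting from $\bar v_0=0$, let

$$\bar v_{t+1}=\bar v_t-\beta_t\Phi_2(x,y_t,\bar v_t;\eta_t),\qquad\bar u_m(x)=\Phi_1(x,y_m,\bar v_m;\eta').$$

Finally, let $v^\star=-(\nabla_{22}^2\bar g)^{-1}\nabla_2\bar f$, evaluated at $(x,y^\star)$, and let $u^\star(x)=\Phi_1(x,y^\star,v^\star;\eta')$.

**Lemma A.3.** *Under Assumption 2.1, for all $\lambda>0$ and $m\ge1$:*

*(a) $\|u_m\|,\|\bar u_m\|,\|u^\star\|\le CG$ and $\|u_m-\bar u_m\|\le CG\min\{1,S/\lambda\}$.*

*(b) $\|\bar u_m(x)-\bar u_m(x')\|\le CS\|x-x'\|$.*

*(c) $\|\bar u_m-u^\star\|_\xi\le CGm^{-1/2}+C\min\{G,S\tau m^{-1/2}\}$.*

*(d) $\nabla F=\mathbb Eu^\star$, and $F$ is $C$-Lipschitz and $C$-smooth.*

*Proof.* We use two facts. First, every average $M$ of Hessians $\nabla_{22}^2g$ satisfies $\|\mathrm{Id}-\beta_tM\|\le1-\mu_g\beta_t$. Second, for $\|v\|\le G/\mu_g$, the map $\Phi$ is bounded by $CG$, is $CS$-Lipschitz in $(x,y)$, and is $C$-Lipschitz in $v$.

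(a) Put $v_t=\lambda(z_t-y_t)$. The two sequences share their samples, so

$$v_{t+1}=(\mathrm{Id}-\beta_tM_t)v_t-\beta_t\nabla_2f(x,z_t;\eta_t)$$

for such an average $M_t$. Lemma A.1(a) gives $\|v_t\|\le G/\mu_g$. The same bound holds for $\bar v_t$ and $v^\star$, which proves the first claim.

By Taylor's theorem, $\nabla f(x,z_t)+\lambda[\nabla g(x,z_t)-\nabla g(x,y_t)]$ differs from $\Phi(x,y_t,v_t)$ by at most $CSG/\lambda$, for every sample. Lemma A.1(a) then gives $\|v_t-\bar v_t\|\le CSG/\lambda$, and hence $\|u_m-\bar u_m\|\le CSG/\lambda$.

(b) Lemma A.1(a) gives $\|y_t(x)-y_t(x')\|\le C\|x-x'\|$. A second application gives $\|\bar v_t(x)-\bar v_t(x')\|\le CS\|x-x'\|$. Now use the Lipschitz bounds on $\Phi$.

(c) We have $y_{t+1}-y^\star=(\mathrm{Id}-\beta_tM_t)(y_t-y^\star)-\beta_t\zeta_t$, where $M_t$ averages Hessians of $\bar g$ and $\zeta_t$ is a martingale difference of conditional variance at most $\tau^2$. Lemma A.1(b) gives $\|y_t-y^\star\|_\xi\le C\tau/\sqrt{t+1}$.

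Let $\tilde v_t$ follow the recursion for $\bar v_t$ with $y_t$ replaced by $y^\star$. Then $\|\tilde v_t\|\le G/\mu_g$. This recursion is SGD on a quadratic with Hessian $\nabla_{22}^2\bar g$, minimizer $v^\star$ and noise at most $CG$. The same argument gives $\|\tilde v_m-v^\star\|_\xi\le CG/\sqrt m$. By Lemma A.1(a) and Minkowski's inequality,

$$\|\bar v_m-\tilde v_m\|_\xi\le\frac{CS}{m}\sum_{t<m}\|y_t-y^\star\|_\xi\le\frac{CS\tau}{\sqrt m}.$$

Thus $\|\bar u_m-u^\star\|_\xi\le C(G+S\tau)/\sqrt m$. Combine this with the bound $CG$ from (a).

(d) By implicit differentiation, $x\mapsto\bar f(x,y^\star(x;\xi))$ has gradient $\mathbb E[u^\star\mid\xi]$. It is dominated by the integrable function $CG$, so $\nabla F=\mathbb Eu^\star$ and $\|\nabla F\|\le C$. By (c) and dominated convergence, $\nabla F=\lim_m\mathbb E\bar u_m$. This limit is $C$-Lipschitz by (b) and $\mathbb ES\le1$. □

### A.4 Properties of the Hard Function

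**Lemma A.4.** *The maximizer $b(x)$ in (4) is unique, and $\nabla\Psi(x)=\sum_{j,n}U_{j,n}b^{j,n}(x)$. There are universal $C_0,C_1\ge1$ such that, with $\sigma=1/(100C_0)$:*

*(a) for $i\ge1$, $h_i$ takes values in $[0,C_0]$ and is $C_0$-Lipschitz and $C_0$-smooth;*

*(b) $h_0$ is $C\sqrt T$-Lipschitz and $C$-smooth;*

*(c) $H(0)-\inf H\le T$, and $\|\nabla H(x)\|\ge1$ whenever $\|x\|\ge R/4$.*

*Proof.* By (3), the quadratic part of (4) is at most $-\frac18\sum|b^{j,n}|_n^2$ for all real $b$. So $\Psi$ is the conjugate of a $\frac14$-strongly convex function of the vector $\sum U_{j,n}b^{j,n}$. This gives uniqueness, the gradient formula and 4-smoothness. It also gives $\|\nabla\Psi\|\le\sqrt T$ and $0\le\Psi(x)\le\sqrt T\|x\|$.

(a) On the closed support of $\Gamma_j$, we have $\|x^{j,0}\|\le1/2$, and every earlier block has norm in $(1/2,3/2)$. These supports are therefore pairwise disjoint.

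The sum $s=\sum\phi^2$ inside $\Gamma_j$ satisfies $\|\nabla s\|^2\le Cs$ and has a bounded block-diagonal Hessian. Only the region $s\le1/4$ matters, so the first two derivatives of $\Gamma_j$ are universally bounded.

For fixed $i$, the linear parts of the terms in $\Lambda_{i,j}$ are given by orthogonal vectors of squared norm at most 3. Hence $\Lambda_{i,j}$ is 3-smooth. It involves at most two blocks, so it and its gradient are universally bounded on the support of $\Gamma_j$. None of these bounds depends on $\gamma>0$. The product rule and the disjointness of the supports give (a).

(b) The cutoff in $h_0$ vanishes for $\|x\|\ge R/2$, and its first two derivatives are $\mathcal O(R^{-1})$ and $\mathcal O(R^{-2})$. So its product with $\Psi$ is $C\sqrt T$-Lipschitz and $C$-smooth, with $C$ independent of $C_1\ge1$. The term $\psi(\|x\|)$ is $R$-Lipschitz and 1-smooth.

(c) For $\|x\|\ge R/4$, we get $\|\nabla H(x)\|\ge R/4-C\sqrt T-0.01$. This is at least 1 when $C_1$ is large. Finally, $H(0)\le0$ and

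$$H(x)\ge\psi(\|x\|)-\sqrt T\|x\|-0.01\ge-T/2-0.01.\qquad\square$$

Call the block $(j,n)$ *full* at $x$ if $|b^{j,n}(x)|_n=1$.

**Lemma A.5.** *If $\|\nabla H(x)\|\le\sigma/10$, then $\|x\|<R/4$ and every block is full.*

*Proof.* The first claim is Lemma A.4(c). Write $b=b(x)$ and $\bar h=\frac1{2N}\sum_{i\ge1}h_i$. Then

$$d:=x-\nabla\Psi(x)=\nabla H(x)+\sigma\nabla\bar h(x),\qquad\|d\|\le0.011.$$

Suppose that the block $(j,n)$ is not full. Every $a\ge0$ is then a feasible direction in that block, so the directional derivative of the objective in (4) is nonpositive. In this derivative, substitute $x=\nabla\Psi(x)+d$ and drop the nonnegative term $\frac18\langle a,b^{j,n+1}\rangle_{n+1}$. This gives

$$\langle d,U_{j,n}a\rangle+\tfrac12\langle b^{j,n},a\rangle_n+\tfrac18\langle b^{j,n-1},a\rangle_n\le\gamma\sum_va_v\le\frac{\sigma}{10}|a|_n,\tag{8}$$

where the last step uses $|\mathcal W_j|\le(2N)^N$. Taking $a=b^{j,n}$ gives $|b^{j,n}|_n\le0.024$, and hence $\|x^{j,n}\|\le0.035$.

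Now let $(j,n)$ be the first block that is not full.

*Case $n\ge1$.* Taking $a=b^{j,n-1}$ in (8) gives $\frac18|a|_n\le0.012$. But $|a|_n\ge\frac12$ by (3), a contradiction.

*Case $n=0$.* All earlier blocks of $x$ have norm within $0.011$ of 1. So $\Gamma_j=1$ near $x$, and all other gates vanish there. The $(j,0)$ block of $\nabla\bar h(x)$ is thus $U_{j,0}a$, where

$$a_{wi}=\frac1{2N}\big(\langle c_w^{j-1,J},x\rangle+\langle c_{wi}^{j,0},x\rangle-\gamma\big)_+.$$

For this $a$, we have $\langle d,U_{j,0}a\rangle\ge\sigma|a|_0^2-\frac\sigma{10}|a|_0$. So (8) gives $|a|_0\le1/5$.

Let $b'=b^{j-1,J}$, or $b'=1$ if $j=1$. This is a nonnegative Euclidean unit vector. For fixed $i$, the vector

$$\big(\langle c_w^{j-1,J},x\rangle+\langle c_{wi}^{j,0},x\rangle-\gamma-b'_w\big)_{w:\,i\notin w}$$

has norm at most $0.011+0.035\sqrt2+0.001<0.07$. Every $w\in\mathcal W_{j-1}$ omits more than half of the letters. Since $\theta_0=1$, the Cauchy–Schwarz inequality gives

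$$|a|_0\ge\sum_wb'_w\,\Sigma_wa\ge\frac1{2N}\sum_{i=1}^{2N}\Big(\sum_{w:\,i\notin w}(b'_w)^2-0.07\Big)\ge0.43.$$

This contradicts $|a|_0\le1/5$. □

For $I\subseteq[2N]$, an *$I$-word* is a word whose letters all lie in $I$. Let $\mathcal C_I$ be the family of all vectors $c_v^{j,n}$ indexed by $I$-words. Define $\Psi^I$, $h_0^I$ and, for $i\in I$, $h_i^I$ by keeping only $I$-words in (4) and in the links. These functions are determined by $\mathcal C_I$.

Let $x^\perp$ be the component of $x$ orthogonal to $\mathcal C_I$. Call $x$ *$I$-clean* if

$$|\langle c_v^{j,n},x^\perp\rangle|\le\frac{\gamma}{4NR}\|x^{j,n}\|\qquad\text{for all }j,n,v.$$

A clean point can still be strongly correlated with unknown vectors $c_v^{j,n}$, through their shared parts. The next lemma shows that queries nevertheless do not expose those vectors.

**Lemma A.6.** *If $x$ is $I$-clean, then $h_i=h_i^I$ near $x$ for every $i\in I\cup\{0\}$. If also $\|x\|\le R$, then $b(x)$ is supported on $I$-words.*

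*Proof.* Let $\gamma'=\gamma/(2N+1)$. Consider any $x$ with $|\langle c_v^{j,n},x^\perp\rangle|<\gamma'$ for all $j,n,v$. This is an open condition, and it holds at clean points of norm at most $R$.

Let $b$ solve (4) restricted to $I$-words, and extend it by zeros. By Slater's condition, the constraints $\frac12(|b^{j,n}|_n^2-1)\le0$ have multipliers $\zeta_{j,n}\ge0$. We check the KKT conditions of the full problem with these multipliers.

Fix a block $(j,n)$. In it, write $x-x^\perp=U_{j,n}a$ with $a$ supported on $I$-words. For a child $v$ of $w$, the partial derivative of the Lagrangian in $b_v^{j,n}$ is

$$\partial_v=\langle c_v^{j,n},x^\perp\rangle+t_v+o_w-\gamma,$$

where

$$t=a-(\tfrac12+\zeta_{j,n})b^{j,n}+\tfrac18b^{j,n-1}+\tfrac18b^{j,n+1},$$

$$o_w=\theta_n^2\,\Sigma_wt-\tfrac18(\theta_n^2-\theta_{n+1}^2)\,\Sigma_wb^{j,n+1}\le\theta_n^2\,\Sigma_wt.$$

For an $I$-word $v$, we have $\langle c_v^{j,n},x^\perp\rangle=0$ and $\partial_v\le0$, so $t_v\le\gamma-o_w$. For every other word, $t_v=0$.

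Suppose that $o_w>\gamma-\gamma'$. Then $t_v<\gamma'$ for each of the at most $2N$ children of $w$. This gives $o_w\le\theta_n^2\Sigma_wt\le2N\gamma'=\gamma-\gamma'$, a contradiction.

So $o_w\le\gamma-\gamma'$, and $\partial_v<0$ whenever $v$ is not an $I$-word. The KKT conditions hold, and by concavity $b=b(x)$ and $\Psi(x)=\Psi^I(x)$. This proves the claims about $b(x)$ and $h_0$ for $\|x\|\le R$. For $\|x\|>R$, both $h_0$ and $h_0^I$ equal $\psi(\|\cdot\|)$ near $x$.

Finally, let $i\in I$, and let $x$ be a clean point in the support of $\Gamma_j$. If $w\in\mathcal W_{j-1}$ is not an $I$-word, then $c_w^{j-1,J}=e_w^{j-1,J}$ and $c_{wi}^{j,0}=e_{wi}^{j,0}+e_w^{j,0}$ are both orthogonal to $\mathcal C_I$. Their inner products with $x$ therefore sum to at most $(\frac32+\frac12)\gamma/(4NR)<\gamma$. So the corresponding term of $\Lambda_{i,j}$ vanishes near $x$. □

### A.5 Proof of Theorem 3.1

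**Step 1: parameters.** Consider the instance (6), for which $\ell_{g,2}=0$. By Lemma A.4, an ordinary context admits $G\le CA\sqrt T$, $S\le CA/\rho$ and $\tau=0$. A special context admits $G\le CA(\sqrt T+P)$, $S\le CAP/\rho$ and $\tau=\rho/\sqrt\pi$. Special contexts have total probability $1/P$. Hence, for a universal $C_2\ge1$,

$$\|G\|_{L^p}\le C_2A(\sqrt T+P^{1-1/p}),\qquad\|S\|_{L^q}\le\frac{C_2AP^{1-1/q}}\rho,\qquad\|\tau\|_{L^r}=\frac{\rho P^{-1/r}}{\sqrt\pi}.\tag{9}$$

Also $F(0)-\inf F\le A\rho T$. Choose $A=40\epsilon/\sigma$, $\delta=2C_2A$ and

$$P=\begin{cases}\lfloor\delta^{-1/(1-1/p)}\rfloor&\text{if }\nu>4,\\1&\text{if }\nu=4,\end{cases}\qquad\rho=\delta P^{1-1/q},\qquad\pi=\rho^2P^{-2/r}.$$

If $\nu>4$, then $1/q>1/3$, $1/q+1/r>2/3$ and $P\le\delta^{-2}$. So in both cases $\pi\le\delta^{2/3}<1$ and $\delta^2\le\delta\rho\le\delta^{2/3}$.

Let $N$ be the largest integer for which $T\le1/(\delta\rho)$. For small $\epsilon$, we have $N\ge c/(\delta\rho\log(1/\delta))$. Since $\sqrt T\le1/\delta$ and $P^{1-1/p}\le1/\delta$, the three bounds in (9) and the initial gap are all at most 1. Every realization of the instance therefore lies in $\mathcal P(p,q,r)$. Moreover,

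$$M:=\frac{NP}{32\pi}\ge\frac{c\,P^{3/q+2/r-2}}{\delta^4\log(1/\delta)}\ge\frac{c\,\epsilon^{-\nu}}{\log(1/\epsilon)}.$$

Fix an algorithm that uses at most $M$ samples and $Q$ queries. We let it choose its contexts freely.

**Step 2: a simulated run.** At any time, let $I$ be the set of rows that have produced a nonzero sample. In the *simulated run*, samples are drawn as usual. Queries are answered from (6) with $h_0$ replaced by $h_0^I$, with $h_i$ replaced by $h_i^I$ for $i\in I$, and with the terms $i\notin I$ deleted.

For $i\notin I$, the simulated history is independent of $\omega_i$. It depends on $\xi_i$ only through the zero samples seen in row $i$. If $m_\xi$ samples have been drawn at a context $\xi$ of that row, the posterior probability of $\xi_i=\xi$ is thus proportional to $(1-\pi)^{m_\xi}$.

As long as the row has received at most $P/(2\pi)$ draws,

$$\sum_\xi(1-\pi)^{m_\xi}\ge P-\pi\sum_\xi m_\xi\ge P/2,$$

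so its next draw is nonzero with probability at most $2\pi/P$. At most $2\pi M/P$ rows receive more than $P/(2\pi)$ draws. At termination, therefore, $\mathbb E|I|\le4\pi M/P=N/8$, and $\mathbb P(|I|\ge N)\le1/8$.

**Step 3: the two runs agree.** Call a simulated query $(x,y)$ *bad* if $x/\rho$ is not $I$-clean, or if $\|y/\rho-\omega_i\|\le1/2$ for some $i\notin I$. Call the output bad if $\hat x/\rho$ is not $I$-clean.

A point lies within $1/2$ of at most one basis vector. So the condition on $y$ has probability at most $2N/D$ per query.

For the condition on $x$, fix a query (or the output) and a set $I_0$. The set $I$ only grows. Hence the event that $I=I_0$ at that moment, and the point $x$ on that event, are determined by $\mathcal C_{I_0}$ and by randomness independent of the orthonormal families.

Given $\mathcal C_{I_0}$, the law of each family is invariant under the orthogonal maps of its block that fix $\mathcal C_{I_0}$. So the component of $c_v^{j,n}$ orthogonal to $\mathcal C_{I_0}$ is spherically symmetric, in a space of dimension at least $D-(2N)^N$. The conditional second moment of $\langle c_v^{j,n},x^\perp\rangle$ is then at most

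$$\frac{2\|x^{j,n}\|^2}{D-(2N)^N}.$$

Apply Chebyshev's inequality, sum over the disjoint events $\{I=I_0\}$, and take a union bound. The probability that some query or the output is bad is at most

$$(Q+1)\left[\frac{2N}D+\frac{2T(2N)^N(4NR/\gamma)^2}{D-(2N)^N}\right].$$

No other parameter depends on $D$, so we can choose $D$ to make this at most $1/8$. At a query that is not bad, Lemma A.6 shows that the true and simulated functions agree in a neighborhood. If nothing is bad, the two runs coincide.

**Step 4: conclusion.** With probability at least $3/4$, the runs coincide, $|I|<N$, and $\hat x/\rho$ is $I$-clean. Suppose that $\|\nabla H(\hat x/\rho)\|\le\sigma/10$ on this event. Lemma A.5 then gives $\|\hat x/\rho\|<R/4$ and $b^{N,0}(\hat x/\rho)\ne0$. By Lemma A.6, this vector is supported on $I$-words of length $N$. No such words exist, because $|I|<N$.

So on this event, (7) gives $\|\nabla F(\hat x)\|>A\sigma/10=4\epsilon$. Averaging over the random instance yields a fixed instance on which this has probability at least $3/4$. □

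### A.6 Proof of Theorem 3.2

Lemma A.3 gives

$$\|u_m-u^\star\|_\xi\le C\big[Gm^{-1/2}+\min\{G,S\tau m^{-1/2}\}+G\min\{1,S/\lambda\}\big].\tag{10}$$

Suppose that an estimator of $\nabla F$ has bias at most $b$ and second moment at most $V$ at every point. By smoothness, an SGD step of size $\alpha$ decreases $F$ in expectation by at least $\frac\alpha2\|\nabla F\|^2-\frac\alpha2b^2-C\alpha^2V$. With $\alpha=(KV)^{-1/2}$, summing over $K$ steps gives

$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(x_k)\|^2\le b^2+C\sqrt{V/K}.\tag{11}$$

(a) For $\lambda=m^{1/2}$, the bracket in (10) is at most $m^{-1/4}[G+(GS\tau)^{1/2}+GS^{1/2}]$. By Hölder's inequality, each of the last three terms has mean at most 1. Thus $b\le Cm^{-1/4}$, and $V\le C\,\mathbb EG^2\le C$. Take $m$ and $K$ of order $\epsilon^{-4}$.

(b) Here $G\le1$ and $\lambda=m^{1/3}$. The bracket in (10) is at most 3, and also at most $m^{-1/3}[1+(S\tau)^{2/3}+S]$. Since $\mathbb E(S\tau)^{2/3}\le(\mathbb ES)^{2/3}(\mathbb E\tau^2)^{1/3}\le1$, both $\mathbb E\|u_m-u^\star\|$ and $\mathbb E\|u_m-u^\star\|^2$ are at most $Cm^{-1/3}$.

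The estimator (2) has mean $\mathbb Eu_{2^{n_*}}$ and expected cost $\mathcal O(n_*)$. It satisfies

$$b\le C2^{-n_*/3},\qquad V\le C\sum_{n=0}^{n_*}2^{n}2^{-n/3}=\mathcal O(\epsilon^{-2}).$$

Take $K$ of order $\epsilon^{-6}$ in (11). □

### A.7 Proof of Theorem 3.4

The definition of $\nu$ gives the first inequality below. Adding $2/p\le1$ gives the second:

$$\frac{\nu-4}p+\frac3q+\frac2r\le\nu-2,\qquad\frac{\nu-2}p+\frac2q+\frac2r\le\nu-1.\tag{12}$$

Define $\bar Y_n$ like $Y_n$, with $\bar u$ in place of $u$. Lemma A.3(a) gives

$$\mathbb E\|Y_n-\bar Y_n\|\le C\,\mathbb E\big[G\sqrt{S/\lambda}\big]\le C\delta.\tag{13}$$

Consider one call to Est at level $n$, condition on the past, and put $m=2^n$. Let $\bar Z$ be the vector being averaged, with $\bar Y_n$ in place of $Y_n$.

*Calls with $k\ge1$.* Since $\|x_k-x_{k-s}\|\le s\delta$, Lemma A.3 gives $\|\bar Z\|_\xi\le CGm^{-1/2}+CW$, where

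$$W=\min\{G,\ S\tau m^{-1/2},\ Ss\delta\}\le G^{1-3\alpha}S^{3\alpha}\tau^{2\alpha}(s\delta/m)^\alpha,\qquad\alpha=\frac1{\nu-1}\le\frac13.$$

Hölder's inequality and the first part of (12) give $\|W\|_{L^{1/(1-\alpha)}}\le(s\delta/m)^\alpha$. Here $mB=s\delta^{2-\nu}$. By Lemma A.2, an average of $\lfloor B\rfloor$ copies of $\bar Z$ has expected error at most

$$C(mB)^{-1/2}+C\big(s\delta/(mB)\big)^\alpha\le C\delta.$$

*Calls with $k=0$.* Now use

$$W=\min\{G,S\tau m^{-1/2}\}\le G^{1-2\alpha}(S\tau)^{2\alpha}m^{-\alpha},\qquad\alpha=1/\nu.$$

The second part of (12) gives $\|W\|_{L^{1/(1-\alpha)}}\le m^{-\alpha}$. Since $mB=\delta^{-\nu}$, the expected error is again at most $C\delta$. The same bound on $W$, with Lemma A.3(c), shows that $\|\mathbb E\bar u_{2^{n_*}}(x)-\nabla F(x)\|\le C\delta$ for all $x$.

By (13), each average actually formed by Est has expected distance at most $C\delta$ from $\mathbb E\bar Z$. By Markov's and Hoeffding's inequalities, more than half of the averages lie within $4C\delta$ of $\mathbb E\bar Z$, except with probability $\delta^{10}$. In that case the selected ball has radius at most $8C\delta$ and contains one of these averages. Its center is then within $12C\delta$ of $\mathbb E\bar Z$.

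All $K(n_*+1)$ calls succeed with probability at least $1-C\delta^7$. The recursion for $\hat g_k$ reaches $\hat g_0$ in at most $1+\log_2K$ links, and the means telescope. On this event,

$$\|\hat g_k-\nabla F(x_k)\|\le E:=C\delta\log^2(1/\delta)\qquad\text{for all }k.$$

Smoothness gives $F(x_{k+1})\le F(x_k)-\delta\|\hat g_k\|+\delta E+C\delta^2$. Summing over $k$ gives $\min_k\|\hat g_k\|\le E+C\delta$, so $\|\nabla F(\hat x)\|\le CE$. Off this event, $\|\nabla F(\hat x)\|\le C$. Hence

$$\mathbb E\|\nabla F(\hat x)\|^2\le C\delta^2\log^4(1/\delta)\le\epsilon^2.$$

One copy at level $n$ costs $\mathcal O(2^n)$ samples and gradients. The values of $s$ over all iterations sum to $\mathcal O(K\log K)$. The total cost is therefore $\mathcal O(\delta^{-\nu}\log^3(1/\delta))=\widetilde{\mathcal O}(\epsilon^{-\nu})$. □
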